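# Short trees and facets for low-diameter clusters

Claude

*Autonomous unpublished manuscript*

**Abstract**

A k-club is a vertex set that induces a subgraph of diameter at most k. Salemi and Buchanan characterized the length-bounded separator inequalities that induce facets of the k-club polytope. In this paper, we extend their theorem to *every* inequality with integer coefficients and right-hand side one, for all graphs, all nonnegative edge lengths, and all k. Such an inequality is valid if and only if it holds for the subtrees of diameter at most k. If valid, it induces a facet if and only if each vertex lies in such a subtree that attains equality. With t positive coefficients and n vertices, both properties can be tested in $O(3^tn^2)$ operations. For unrestricted t and hop-based distances, both are hard to test for each fixed $k\ge4$. We list these facets explicitly for the hop-based case $k=3$ and for graphs with no cycle of length at most k. Finally, we show that together with nonnegativity they describe the k-club polytope of every edge-weighted forest, for every k. This answers a question of Salemi and Buchanan.

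**Keywords:** k-club; low-diameter; facet; lifting; length-bounded cut; perfect formulation; forest

## 1 Introduction

Many clustering models ask that the members of a cluster reach one another quickly without help from outsiders. The standard formalization is the following.

**Definition 1** (k-club, after Mokken (1979)). *A set $K\subseteq V$ in an edge-weighted graph $G=(V,E)$ is a k-club if any two of its vertices are joined in $G[K]$ by a path of length at most k.*

Let $\mathrm{CLUB}_k(G)$ be the convex hull of the characteristic vectors of the k-clubs, including the empty one. Salemi and Buchanan (2020) model its integer points by the *separator inequalities*

$$x_a+x_b-x(S)\le 1, \tag{1}$$

where $S\subseteq V\setminus\{a,b\}$ and $\mathrm{dist}_{G-S}(a,b)>k$. Their Theorem 3 determines exactly when (1) induces a facet.

These inequalities have only two positive coefficients, so they never cut off the all-half vector. Salemi and Buchanan suggest obtaining stronger ones by lifting $x(I)\le1$ for an independent set $I$. In the hop-based case $k=2$, lifting produces an explicit class that supplies all nontrivial facets for forests. They ask whether there is a similar class for general k.

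We study a class that contains (1) and all sequential liftings of $x(I)\le 1$.

**Definition 2** (Unit inequality). *A unit inequality is an inequality $\pi x\le1$ with $\pi\in\mathbb Z^V$. Its terminals are the vertices v with $\pi_v=1$. A unit facet is a unit inequality that induces a facet of $\mathrm{CLUB}_k(G)$.*

The word "unit" refers only to the right-hand side. There may be any number of terminals, and the negative coefficients may have any size. We will see that these inequalities are governed by the following subgraphs.

**Definition 3** (Short tree). *A short tree is a subgraph of G, not necessarily induced, that is a tree in which every path has length at most k.*

The vertices of a short tree form a k-club. However, a k-club need not be spanned by a short tree, as the 5-cycle shows for $k=2$.

### 1.1 Preliminaries

Throughout, G is a simple graph with n vertices, each edge e has a length $w_e\ge0$, and $k\ge0$. Edges longer than k are irrelevant, so we assume there are none. Distances are *hop-based* when all lengths equal one. The polytope $\mathrm{CLUB}_k(G)$ contains the origin and the unit vectors $e_v$, so it has dimension n.

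We write $N(v)$ for the neighborhood of v. Given $\pi\in\mathbb Z^V$, the *value* of a set U is $\pi(U)=\sum_{v\in U}\pi_v$, and the value of a subgraph is that of its vertex set. A k-club or short tree is *tight* if its value is one. We abbreviate

$$d_v:=1-\pi_v .$$

Singletons are k-clubs, so every valid unit inequality has $d_v\ge0$ for all v.

### 1.2 Related Work

Facet conditions for unit inequalities have been obtained one class at a time.

- The inequality $x(I)\le1$ induces a facet when I is a maximal set of vertices at pairwise distance greater than k (Balasundaram et al., 2005; Salemi and Buchanan, 2020).
- Salemi and Buchanan (2020) settle the separator inequalities (1), whose hop-based case $k=3$ was introduced by Almeida and Carvalho (2012).
- For hop-based $k=2$ and an independent set I, Mahdavi Pajouh et al. (2016) show that
$$x(I)-\sum_{v\notin I}\max\{|N(v)\cap I|-1,\,0\}\,x_v\le1 \tag{2}$$
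induces a facet when every vertex is within distance two of I. These *I2DS inequalities* and nonnegativity describe the polytope for forests.

When k is large, $\mathrm{CLUB}_k(G)$ is the connected subgraph polytope. Korte et al. (1991) describe it for trees by the *indegree inequalities*, which come from orientations of all edges. Wang et al. (2017) determine when these induce facets in general graphs and show that lifting them is NP-hard. Moura et al. (2024) unify the separator and indegree inequalities for connectivity, with sufficient facet conditions. All of these are unit inequalities.

We borrow several techniques. The triangular matrix of tight k-clubs follows Salemi and Buchanan (2020). The growth process in Lemma 2 is in the spirit of Dijkstra's algorithm and the moat growing of Goemans and Williamson (1995). Our dynamic program adapts that of Dreyfus and Wagner (1971). Theorem 5 concerns a version, with vertex multiplicities, of the tree partitioning problem of Farley et al. (1981). Its proof uses a coloring theorem of Chvátal (1984).

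### 1.3 Our Contributions

In Section 2, we prove the main result, Theorem 1. For any edge-weighted graph and any k, it characterizes the valid unit inequalities and gives the dimension of the face that each one induces. The facet theorem of Salemi and Buchanan is a two-terminal special case. We then list all unit facets for hop-based $k=3$ and study the complexity of recognizing them for other k.

In Section 3, we introduce the *orientation inequalities*. We give conditions under which they induce facets in an arbitrary graph. They account for all unit facets when G has no cycle of length at most k, and for all nontrivial facets when G is a forest. The last statement contains the descriptions of both Korte et al. (1991) and Mahdavi Pajouh et al. (2016).

We conclude in Section 4.

## 2 The Unit Inequalities

### 2.1 Facet Characterization

We need two lemmas. The first describes tight trees.

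**Lemma 1** (Orienting a tight tree). *Let T be a tree with integer vertex values $\pi$ such that $\pi(T)=1$ and every subtree has value at most one. Then T has an orientation in which each vertex v has indegree $d_v$. For each v, the subtree $T_v$ of vertices that can reach v has value one.*

*Proof.* Deleting an edge leaves two trees whose values are integers, are at most one, and sum to one. These values are therefore 1 and 0. Direct the edge away from the side of value 1.

A component of $T-v$ now has value 1 if its edge points to v, and value 0 otherwise. So the indegree of v is $\pi(T)-\pi_v=d_v$. The tree $T_v$ contains every arc entering one of its vertices, so $\pi(T_v)=|V(T_v)|-|E(T_v)|=1$. □

The second lemma is the main step.

**Lemma 2** (Violations occur on short trees). *Let $\pi\in\mathbb Z^V$. If K is a k-club with $\pi(K)\ge2$, then $G[K]$ contains a short tree of value at least two.*

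*Proof.* We may assume that $K=V$. Suppose that every short tree has value at most one. Then $\pi_v\le1$ for all v, and $d_v\ge1$ for every nonterminal v.

We grow disjoint vertex sets, called *groups*, whose union X contains all terminals. We maintain a time $\theta\le k/2$, a label $\tau(u)\in[0,\theta]$ for each $u\in X$, and a *leader* in each group. The *arrival time* of a group C at a vertex $v\notin X$ is

$$\alpha(C,v):=\min\{\tau(u)+w_{uv}\mid u\in C\cap N(v)\},$$

where $\min\emptyset=\infty$. The following properties will hold throughout.

1. Every group has value one.
2. Every vertex u of a group C lies in a tree $R_u\subseteq G[C]$ of value one in which all paths starting at u have length at most $\tau(u)$.
3. If c is the leader of C, then $\mathrm{dist}_{G[C]}(c,u)\ge\tau(u)$ for all $u\in C$.
4. For every $v\notin X$, fewer than $d_v$ groups C have $\alpha(C,v)<\theta$.

Initially, each terminal forms its own group, and $\theta$ and all labels are zero.

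Property 2 implies that, for every edge $pq$ joining two different groups,

$$\tau(p)+w_{pq}+\tau(q)>k,\qquad\text{and hence}\qquad \tau(p)+w_{pq}>k/2. \tag{3}$$

Indeed, joining $R_p$ and $R_q$ by this edge gives a tree of value two, which cannot be short. Paths inside $R_p$ or $R_q$ have length at most $2\theta\le k$, so some path through $pq$ is longer than k.

*The growth step.* For $v\notin X$, let $\kappa(v)$ be the $d_v$-th smallest arrival time of a group at v, or $\infty$ if there are fewer than $d_v$ groups. Stop if no $v\notin X$ has $\kappa(v)\le k/2$.

Otherwise, choose v minimizing $\kappa(v)$ and put $\theta'=\kappa(v)$. Property 4 gives $\theta'\ge\theta$. Let $d=d_v$, and let $C_1,\dots,C_d$ be groups with the d smallest arrival times at v, numbered so that $\alpha(C_d,v)=\theta'$. Replace them by the single group

$$C=\{v\}\cup C_1\cup\dots\cup C_d .$$

Set $\tau(v)=\theta'$ and advance the time to $\theta'$. The leader of C is the leader c of $C_d$, the group that arrived *last*.

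We check the four properties. Property 1 holds because $\pi(C)=\pi_v+d=1$. For property 2, let $u_i\in C_i$ attain $\alpha(C_i,v)$. Form $R_v$ from the disjoint trees $R_{u_i}$ by adding v and the edges $u_iv$.

For property 3, take a path in $G[C]$ from c to a vertex u. If it stays in $C_d$, its length is at least $\tau(u)$ by the old property 3. Otherwise, let $pq$ be its first edge leaving $C_d$. The path then has length at least $\tau(p)+w_{pq}$. If $q=v$, this is at least $\alpha(C_d,v)=\theta'$. If q lies in another $C_i$, it exceeds $k/2\ge\theta'$ by (3). In both cases the length is at least $\tau(u)$.

For property 4, let $z\notin X\cup\{v\}$. Since $\kappa(z)\ge\theta'$, fewer than $d_z$ of the old groups arrive at z before time $\theta'$. The new group arrives before time $\theta'$ only if some $C_i$ did. So the count does not increase.

*Termination.* When the process stops, call a group C *blocked* if $\alpha(C,v)\le k/2$ for some $v\notin X$. Each such v blocks at most $d_v-1=-\pi_v$ groups. There are $\pi(X)$ groups in total, so the number of unblocked groups is at least

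$$\pi(X)+\pi(V\setminus X)=\pi(V)\ge2 .$$

Let C and $C'$ be two unblocked groups, with leaders c and $c'$. Since V is a k-club, there is a $c,c'$-path P of length at most k. Starting from c, let $pq$ be the first edge of P that leaves C. Starting from $c'$, let $p'q'$ be the first edge that leaves $C'$. The subpaths from c to p and from $c'$ to $p'$ are disjoint. By property 3, their lengths are at least $\tau(p)$ and $\tau(p')$.

If $pq$ and $p'q'$ are the same edge, then P is longer than k by (3). Otherwise, P has length at least

$$\big(\tau(p)+w_{pq}\big)+\big(\tau(p')+w_{p'q'}\big).$$

The first term exceeds $k/2$: by (3) if $q\in X$, and because C is unblocked if $q\notin X$. The same holds for the second term. Again P is longer than k, a contradiction. □

We say that $\pi x\le1$ is a *sequential lifting* of $x(I)\le1$, where I is an independent set, if there is an ordering $v_1,\dots,v_n$ of V that begins with I and satisfies

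$$\pi_{v_i}=1-\max\big\{\pi(K\setminus\{v_i\})\;\big|\;K\text{ is a }k\text{-club},\ v_i\in K\subseteq\{v_1,\dots,v_i\}\big\}\quad\text{for all } i. \tag{4}$$

**Theorem 1.** *Let G be any graph with nonnegative edge lengths, let $k\ge0$, and let $\pi\in\mathbb Z^V$.*

*(a) The inequality $\pi x\le1$ is valid for $\mathrm{CLUB}_k(G)$ if and only if every short tree has value at most one.*

*(b) If it is valid, its face has dimension $|Z|-1$, where Z is the set of vertices that lie in a tight short tree.*

*(c) If it is valid, the following are equivalent:*

1. *it induces a facet;*
2. *every vertex lies in a tight short tree;*
3. *every vertex lies in a tight k-club;*
4. *increasing any single coefficient by one destroys validity;*
5. *it is a sequential lifting of $x(I)\le1$, where I is its set of terminals.*

*Proof.* Part (a) follows from Lemma 2, since the vertices of a short tree form a k-club.

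(b) Suppose that v lies in a tight k-club K. Then $(\pi+e_v)(K)=2$, so Lemma 2 gives a short tree T with $(\pi+e_v)(T)\ge2$. Since $\pi(T)\le1$, this tree is tight and contains v. Thus every tight k-club is a subset of Z. The face therefore lies in $\{x\mid \pi x=1,\ x_v=0\ \text{for } v\notin Z\}$ and has dimension at most $|Z|-1$.

For the reverse bound, we order Z as $v_1,v_2,\dots$ so that each $v_i$ lies in a tight k-club $K_i\subseteq\{v_1,\dots,v_i\}$. List the terminals first, using singletons as their k-clubs. Suppose that a proper subset X of Z has been listed. Take a tight short tree T with a vertex outside X, and orient it by Lemma 1. The orientation is acyclic, so some $v\in V(T)\setminus X$ is reachable from no other vertex of $V(T)\setminus X$. Then $V(T_v)\subseteq X\cup\{v\}$ is a tight k-club, and we list v next.

The characteristic vectors of the $K_i$, restricted to Z, form a triangular matrix with ones on the diagonal. So the face contains $|Z|$ affinely independent points.

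(c) Statements 1, 2 and 3 are equivalent by (b) and its proof. By integrality, $(\pi+e_v)x\le1$ is invalid exactly when v lies in a tight k-club, so 3 and 4 are equivalent.

Assume 2, and take the ordering from (b). The terminals are independent, because two adjacent terminals would form a k-club of value two. Validity shows that $\pi_{v_i}$ is at most the right side of (4), and $K_i$ gives equality. So 5 holds. Finally, 5 implies 3, since a maximizer in (4) is a tight k-club containing $v_i$. □

**Corollary 1.** *For every valid unit inequality $\pi x\le1$, there is a unit facet $\pi'x\le1$ with $\pi'\ge\pi$.*

*Proof.* Increase coefficients by one for as long as validity is preserved. This stops, because no coefficient can exceed one. Now apply Theorem 1(c). □

**Remark 1** (The separator inequalities). Theorem 3 of Salemi and Buchanan (2020) can be read off as follows. For $s\in S$, let $G_s=G-(S\setminus\{s\})$. A short tree is tight for (1) in two cases: it contains exactly one of $a,b$ and avoids S, or it contains both and exactly one $s\in S$.

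Hence s lies in a tight short tree exactly when $\mathrm{dist}_{G_s}(a,b)\le k$. This holds for all $s\in S$ exactly when S is a minimal separator, which we now assume. A vertex within distance k of a or b in $G-S$ lies on a tight path. If any other vertex $y\notin S$ lies in a tight short tree, its paths to a and b both pass through the tree's vertex $s\in S$. Thus

$$\mathrm{dist}_{G_s}(y,s)+\max\{\mathrm{dist}_{G_s}(s,a),\ \mathrm{dist}_{G_s}(s,b)\}\le k .$$

Conversely, if this holds for some s, then shortest paths in $G_s$ from s to a, b and y form a tight k-club. These are the conditions of their theorem.

**Remark 2** (Sharpness). Theorem 1 does not extend to right-hand side two, or equivalently to half-integral coefficients. On the 5-cycle with hop-based $k=2$, the vector $(1,1,0,1,0)$ gives every short tree value at most two, but gives the 2-club V value three. On a single edge $uv$, no coefficient of $x_u+x_v\le2$ can be increased, yet it does not induce a facet.

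### 2.2 The hop-based case k = 3

Theorem 1 yields a counterpart of the I2DS inequalities for 3-clubs in arbitrary graphs. For an independent set I, let $n_v=|N(v)\cap I|$ and $N(I)=\{v\mid n_v\ge1\}$. Let $H_I$ be the graph on $N(I)$ formed by those edges of $G[N(I)]$ whose ends have no common neighbor in I.

**Proposition 1.** *Under hop-based distances, the unit facets of $\mathrm{CLUB}_3(G)$ are exactly the inequalities*

$$x(I)-\sum_{v\in N(I)}(n_v-1)x_v-x(C)\le1, \tag{5}$$

*where I is a nonempty independent set, C is a minimal vertex cover of $H_I$, and every vertex outside $I\cup N(I)$ is within distance two of $N(I)\setminus C$.*

*Proof.* We need only consider integer vectors $\pi\le\mathbf 1$ whose terminal set I is nonempty and independent. For $v\notin I$, put $\sigma_v=1-\pi_v-n_v$. Note that $\sigma_v\ge1$ outside $I\cup N(I)$.

A short tree with at least two vertices is a *double star*: two adjacent *centers* with leaves attached to them. If one center is a terminal and the other is v, its value is at most $1-\sigma_v$. The star joining v to its terminal neighbors attains this value. If the centers are nonterminals u and v, the largest possible value is

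$$2-\sigma_u-\sigma_v-|N(u)\cap N(v)\cap I| .$$

By Theorem 1(a), the inequality is valid exactly when $\sigma\ge0$ and $C:=\{v\in N(I)\mid\sigma_v\ge1\}$ is a vertex cover of $H_I$. If some $\sigma_v\ge2$, or if C is not minimal, then a negative coefficient can be increased. So every unit facet has the form (5) with C minimal.

Fix such an inequality and let $W=N(I)\setminus C$. Each terminal is itself a tight tree, and each vertex of W is the center of a tight star. By minimality, each vertex of C has an $H_I$-neighbor in W, so it is a center of a tight double star.

It remains to consider $y\notin I\cup N(I)$. By the bounds above, every tight double star has a center in W. So y can lie in one only if it is within distance two of W. Conversely, suppose that it is. If y has a neighbor in $N(I)$, attach y to the tight star or double star centered there. Otherwise, there is a path $y,u,z$ with $u\notin I\cup N(I)$ and $z\in W$, and we attach it to the tight star at z. Theorem 1(c) completes the proof. □

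### 2.3 Recognizing Unit Facets

#### 2.3.1 Recognition is hard for k ≥ 4

The conditions of Proposition 1 can be checked in polynomial time. Unless P = NP, no such conditions exist for any larger integer k.

**Theorem 2.** *Fix an integer $k\ge4$ and use hop-based distances. Deciding whether a unit inequality is valid is coNP-complete. Deciding whether it induces a facet is NP-hard, even when it is known to be valid.*

*Proof.* A violated k-club certifies invalidity. For hardness, we reduce from Exact Cover by 3-Sets (Garey and Johnson, 1979). Given $3q$ elements and a family of triples, this NP-complete problem asks whether some q triples cover all elements.

Create a vertex with coefficient 1 for each element. Create a vertex with coefficient $-2$ for each triple, adjacent to its three elements. Add a vertex z adjacent to all triples.

Consider a nonempty connected set with e elements and j triples. If it avoids z, it spans at most $3j$ edges. Then $e+j-1\le3j$, and its value $e-2j$ is at most one. If it contains z, then $e\le3j$, so its value is

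$$\pi_z+e-2j\le\pi_z+e/3\le\pi_z+q .$$

Equality holds throughout exactly when $e=3j=3q$, in which case the triples form an exact cover. Conversely, an exact cover gives a tree of diameter at most four that attains this bound.

With $\pi_z=2-q$, the inequality is therefore invalid exactly when an exact cover exists. With $\pi_z=1-q$, it is always valid, and every vertex other than z lies in a tight singleton or star. By Theorem 1(c), it then induces a facet exactly when an exact cover exists. □

#### 2.3.2 Recognition is easy for few terminals

**Theorem 3.** *For any nonnegative edge lengths and any k, one can decide whether a unit inequality with t terminals is valid, and if so compute the dimension of its face, using $O(3^tn^2)$ arithmetic operations and comparisons.*

*Proof.* We may assume that $\pi\le\mathbf 1$. A *pattern* is a rooted tree with a map from its nodes to V such that:

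- adjacent nodes map to adjacent vertices, and each edge takes the length of its image;
- every path in the tree has length at most k;
- a node mapped to v has exactly $d_v$ children;
- no terminal is the image of two nodes.

Summing $\pi$ over the nodes of a pattern gives the number of nodes minus the number of edges, which is one. Only vertices with nonpositive coefficients can repeat. So the image of a pattern is a k-club of value at least one.

For a nonempty set J of terminals, let $h(v,J)$ be the least height of a pattern whose root maps to v and whose image has terminal set J. Here, height is the greatest distance from the root, and $h(v,J)=\infty$ if there is no such pattern.

We claim that the inequality is invalid if and only if

$$h(u,J)+w_{uv}+h(v,J')\le k\quad\text{for some edge }uv\text{ and disjoint }J,J'. \tag{6}$$

(⟸) Join the roots of the two patterns. The image of the resulting tree is a k-club of value at least two.

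(⟹) By Theorem 1(a), some short tree has value at least two. Choose one with the fewest vertices, and delete any edge $uv$ from it. All proper subtrees have value at most one, so both sides have value one. Applying Lemma 1 to the two sides gives patterns $T_u$ and $T_v$ that satisfy (6).

If the inequality is valid, then $v\in Z$ exactly when some $h(v,J)$ is finite. One direction is Lemma 1. For the other, the image of a pattern is a tight k-club and so is contained in Z.

We compute h in order of increasing $|J|$. Let

$$g(v,J)=\min_{u\in N(v)}\{h(u,J)+w_{uv}\}.$$

Let $f_j(v,J)$ be the minimum of $\max_i g(v,J_i)$ over the partitions of J into j nonempty parts $J_i$. Thus $f_1=g$, and for $2\le j\le t$,

$$f_j(v,J)=\min_{\emptyset\ne J'\subsetneq J}\max\{g(v,J'),\ f_{j-1}(v,J\setminus J')\}.$$

We put $f_j=\infty$ for $j>t$. There are three cases.

- If $d_v=0$, then $h(v,J)$ is 0 for $J=\{v\}$ and $\infty$ otherwise.
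- If $d_v\ge2$, single out the highest branch at the root. This shows that $h(v,J)$ is the least finite $g(v,J')$ over the sets $\emptyset\ne J'\subsetneq J$ with
$$f_{d_v-1}(v,J\setminus J')\le\min\{g(v,J'),\ k-g(v,J')\}.$$
- If $d_v=1$, a pattern consists of a chain of nodes with one child each, followed by a pattern from the first two cases with the same J. The only new requirement is that the height be at most k. One run of Dijkstra's algorithm per J computes all these values.

There are at most $3^t$ pairs of nested sets, and at most $3^t$ pairs of disjoint sets. So the recurrences and the test (6) take $O(3^tn^2)$ operations. Theorem 1(b) gives the dimension. □

## 3 The Orientation Inequalities

A *partial orientation* D directs some of the edges of G without creating a directed cycle. Its *orientation inequality* is

$$\sum_{v\in V}\big(1-\mathrm{indeg}_D(v)\big)x_v\le1. \tag{7}$$

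Let $\tau(v)$ be the greatest length of a directed path ending at v, and let $D_v$ be the union of all directed paths ending at v. The one-vertex path is allowed in both definitions. We use two conditions.

- **(O1)** Every undirected edge $uv$ satisfies $|\tau(u)-\tau(v)|\le w_{uv}$ and $\tau(u)+w_{uv}+\tau(v)>k$.
- **(O2)** Every $D_v$ is a short tree.

For example, take the path on vertices $1,\dots,10$ with hop-based $k=4$. Direct its edges as $1\to2\leftarrow3\to4\to5$ and $6\leftarrow7\leftarrow8\to9\leftarrow10$, leaving the edge $\{5,6\}$ undirected. Both conditions hold, and (7) reads $x_1-x_2+x_3+x_8-x_9+x_{10}\le1$.

### 3.1 Facet Characterization

**Theorem 4.** *Let G have nonnegative edge lengths and let $k\ge0$.*

*(a) If D satisfies (O1), then (7) is valid for $\mathrm{CLUB}_k(G)$. If D also satisfies (O2), then (7) induces a facet.*

*(b) If G has no cycle of length at most k, then every unit facet is the inequality (7) of some D satisfying (O1) and (O2).*

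*Proof.* (a) Let $\pi$ be the coefficient vector of (7). For an undirected edge $uv$, condition (O1) gives

$$2\big(\tau(u)+w_{uv}\big)\ge\tau(u)+w_{uv}+\tau(v)>k. \tag{8}$$

Suppose that a short tree T has value at least two. Deleting its undirected edges splits it into subtrees. The value of such a subtree B is $|V(B)|$ minus the number of arcs of D with head in B. This is at most one, with equality only if all those arcs are edges of B. So there are two such subtrees B and $B'$ of value one, and each contains every directed path that ends in it.

The path of T joining B to $B'$ starts at some $p\in B$ and ends at some $p'\in B'$. Its first and last edges are undirected. Extend it inside B and $B'$ by directed paths of lengths $\tau(p)$ and $\tau(p')$. The resulting path in T is longer than k, by (O1) if the first and last edges coincide and by (8) otherwise. This contradiction and Theorem 1(a) prove validity.

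Under (O2), each $D_v$ is a short tree containing all arcs that enter its vertices, so it is tight. Theorem 1(c) shows that (7) induces a facet.

(b) Let $\pi x\le1$ be a unit facet. We construct labels $\tau$ and a partial orientation D together. Give each terminal the label 0. For an unlabeled vertex v, let $\kappa(v)$ be the $d_v$-th smallest of the numbers $\tau(u)+w_{uv}$ over its labeled neighbors u, or $\infty$ if there are too few.

While some $\kappa(v)$ is finite, choose v minimizing it and set $\tau(v)=\kappa(v)$. Direct toward v the edges from $d_v$ labeled neighbors that give the smallest numbers. At the end, put $\tau(v)=\infty$ for any vertex still unlabeled.

Lengths are nonnegative, so labels are assigned in nondecreasing order. Neighbors labeled after v therefore give numbers no smaller than $\tau(v)$. This has the following consequence.

> (∗) For each nonterminal v, the label $\tau(v)$ is the $d_v$-th smallest of $\tau(u)+w_{uv}$ over *all* $u\in N(v)$. If it is finite, the in-neighbors of v give the $d_v$ smallest numbers.

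Fix a vertex v. By Theorem 1(c), it lies in a tight short tree T. Orient T by Lemma 1, and let $\eta(y)$ be the greatest length of a directed path of T ending at y. Induction along this orientation, using (∗), gives $\tau(y)\le\eta(y)$ for all y in T. In particular, v gets a finite label. As v was arbitrary, D has indegrees $d_v$, and $\tau$ is its longest-path function.

Suppose that $d=d_v\ge1$. Let $a_1\le\dots\le a_d$ be the numbers $\tau(u_i)+w_{u_iv}$ for the in-neighbors $u_i$ of v in D. Let $a'_1\le\dots\le a'_d$ be the numbers $\eta(y)+w_{yv}$ for its in-neighbors y in T. By (∗), $a_i\le a_i'$ for all i. Since T is short,

$$a_i\le k\quad\text{for all }i,\qquad a_i+a_j\le k\quad\text{for all }i\ne j. \tag{9}$$

We prove (O2) by induction on the labeling order. It is trivial for terminals. Otherwise, the $D_{u_i}$ are short trees. If two of them shared a vertex, there would be two different directed paths from that vertex to v, of total length at most k by (9). Their union would contain a cycle of length at most k. So these trees are disjoint, and (9) shows that $D_v$ is a short tree.

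For (O1), let $uv$ be undirected. Then $\tau(u)+w_{uv}\ge\tau(v)$, trivially if v is a terminal and by (∗) otherwise. By symmetry, $|\tau(u)-\tau(v)|\le w_{uv}$. Now suppose that $\tau(u)+w_{uv}+\tau(v)\le k$. If $D_u$ and $D_v$ share a vertex, then $uv$ lies on a cycle of length at most k. If they are disjoint, joining them by $uv$ gives a short tree of value two. Both are impossible. □

**Remark 3.** For hop-based $k=2$, part (b) applies to every simple graph. Let I be the set of sources of D. Condition (O1) forces every edge at a source to be directed. Condition (O2) implies that every vertex is within distance two of I, and that a vertex with an in-neighbor outside I has no other in-neighbor. So (7) becomes the I2DS inequality (2). At the other extreme, if G is a tree of diameter at most k, then (O1) forces every edge to be directed, and (7) becomes an indegree inequality.

### 3.2 Formulation Strength on Forests

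A *decomposition* of a vector $b\in\mathbb Z_+^V$ is a family of nonempty k-clubs, with repetition allowed, in which each vertex v appears exactly $b_v$ times. Repeated sets count as different members.

**Theorem 5.** *Let G be a forest with nonnegative edge lengths, let $k\ge0$, and let $b\in\mathbb Z_+^V$. The least size of a decomposition of b equals the maximum of $\pi b$ over all valid unit inequalities $\pi x\le1$.*

The proof uses *greedy coloring*, which scans the vertices of a graph in a given order and gives each one the least positive integer not used on an earlier neighbor.

**Lemma 3** (Chvátal (1984)). *Suppose that the vertices of a graph are ordered so that there is no induced path $y_1y_2y_3y_4$ with $y_1$ before $y_2$ and $y_4$ before $y_3$. Then, on every induced subgraph, the number of colors used by greedy coloring equals the size of a largest clique.*

*Proof of Theorem 5.* Summing a valid unit inequality over a decomposition shows that the decomposition has at least $\pi b$ members. Both sides of the theorem are additive over components, so we may assume that G is a tree.

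Root the tree at v. The *height* of a nonempty k-club is its greatest distance from v if it contains v, and $\infty$ otherwise. We prove the following statement by induction on the number of vertices. Taking $\mathcal U=\mathcal K$ then gives the theorem.

> (†) There is a decomposition $\mathcal K$ of b with the following property. For every subfamily $\mathcal U\subseteq\mathcal K$, some valid unit inequality has $\pi b\ge|\mathcal U|$, and each of its tight k-clubs has height at least the minimum height in $\mathcal U$.

Here again $\min\emptyset=\infty$.

Let $u_1,\dots,u_\ell$ be the children of v. We allow $\ell=0$, which covers the base case. Let $G_i$ be the subtree rooted at $u_i$, and let $\mathcal K_i$ be the decomposition that (†) provides for the restriction of b to $G_i$. For a nonempty k-club K of $G_i$, define its *reach* $\lambda(K)$ as $w_{vu_i}$ plus its height in $G_i$. Put $q=b_v$.

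*Constructing the decomposition.* Among the members of $\mathcal K_i$ with reach at most k, declare the q of least reach *active*, or all of them if there are fewer than q. The other members of $\mathcal K_i$ are *inactive*. Let c be the total number of inactive members over all i.

Define a graph $\Gamma$ on the active members. Two are adjacent if they belong to the same $\mathcal K_i$ or if their reaches sum to more than k. The members of an independent set of $\Gamma$ are disjoint, and their union with v is a k-club.

Order the active members by nonincreasing reach. This order satisfies the hypothesis of Lemma 3. To see this, suppose that $Y_1Y_2Y_3Y_4$ were a forbidden path. Then

$$\lambda(Y_2)+\lambda(Y_3)\le\lambda(Y_1)+\lambda(Y_4)\le k,$$

so $Y_2$ and $Y_3$ belong to the same $\mathcal K_i$. Since $Y_1$ is not adjacent to $Y_3$, it is not in $\mathcal K_i$. Hence $\lambda(Y_1)+\lambda(Y_2)>k$, and so $\lambda(Y_1)>k/2$. Symmetrically, $\lambda(Y_4)>k/2$, a contradiction.

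Let $\mathcal R$ be the shortest initial segment of the order whose deletion leaves a graph $\Gamma'$ with no clique of size $q+1$. Put $r=|\mathcal R|$. By Lemma 3, greedy coloring of $\Gamma'$ uses at most q colors. For $j=1,\dots,q$, let $L_j$ be the union of $\{v\}$ and the members of color j. Its height $h_j$ is the reach of the first member of color j, or zero if that color is unused. Thus $h_1\ge\dots\ge h_q$.

Let $\mathcal K$ consist of the inactive members, the members of $\mathcal R$, and $L_1,\dots,L_q$. This is a decomposition of b. Two claims will supply the inequalities required in (†).

**Claim 1.** *For every clique $\mathcal Q$ of $\Gamma$, possibly empty, there is a valid unit inequality $\pi^{\mathcal Q}x\le1$ with $\pi^{\mathcal Q}b\ge c+|\mathcal Q|$ whose tight k-clubs all have height at least the minimum reach in $\mathcal Q$.*

Let $\mathcal Q_i=\mathcal Q\cap\mathcal K_i$. Choose $\mathcal U_i\subseteq\mathcal K_i$ and $\varepsilon_i\in\{0,1\}$ as follows.

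- If $\mathcal Q_i\ne\emptyset$, let $\mathcal U_i$ consist of $\mathcal Q_i$ and the inactive members of $\mathcal K_i$, and let $\varepsilon_i=0$. The minimum reach in $\mathcal U_i$ is attained in $\mathcal Q_i$.
- If $\mathcal Q_i=\emptyset$ and all inactive members of $\mathcal K_i$ have reach greater than k, let $\mathcal U_i$ consist of these inactive members, and let $\varepsilon_i=0$.
- Otherwise, $\mathcal K_i$ has exactly q active members. Let $\mathcal U_i=\mathcal K_i$ and $\varepsilon_i=1$.

Let $\pi^i$ be the vector that (†) provides for $\mathcal U_i$. Define $\pi^{\mathcal Q}$ to equal $\pi^i$ on $G_i$ and $-\sum_i\varepsilon_i$ at v. Then

$$\pi^{\mathcal Q}b\ge\sum_i\big(|\mathcal U_i|-\varepsilon_iq\big)=c+|\mathcal Q| .$$

A nonempty k-club that avoids v lies in one $G_i$, so it has value at most one and infinite height.

Now let K be a k-club containing v, and put $K_i=K\cap V(G_i)$. The nonempty $K_i$ are k-clubs of reach at most k, and the reaches of any two sum to at most k. We have

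$$\pi^{\mathcal Q}(K)=\sum_i\big(\pi^i(K_i)-\varepsilon_i\big).$$

Each term is at most one. The i-th term can be positive only if $\mathcal Q_i\ne\emptyset$ and $\lambda(K_i)$ is at least the minimum reach in $\mathcal Q_i$. Since $\mathcal Q$ is a clique, these minima for two different indices sum to more than k. So at most one term is positive. If one is, the height of K is at least the minimum reach in $\mathcal Q$. This proves Claim 1.

**Claim 2.** *If color j is used, then $\Gamma$ has a clique of size $r+j$ whose members all have reach at least $h_j$. If $r>0$, then $q\ge1$ and all q colors are used.*

Apply Lemma 3 to the initial segment of $\Gamma'$ that ends at the first member of color j. This gives a clique $\mathcal Q'$ of size j whose members have reach at least $h_j$. If $r=0$, we are done.

Suppose that $r>0$. Then there are active members, so $q\ge1$. Let Y be the last member of $\mathcal R$. By the choice of $\mathcal R$, some q members of $\Gamma'$ form a clique $\mathcal Q^*$ together with Y. These q members receive all q colors. So the minimum reach $\mu$ in $\mathcal Q^*$ is at most $h_q$.

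The clique $\mathcal Q^*$ has $q+1$ members, so it is not contained in one $\mathcal K_i$. A member of reach $\mu$ is therefore adjacent to a member of $\mathcal Q^*$ from another family, whose reach is at most $\lambda(Y)$. Hence

$$\lambda(Y)+h_j\ge\lambda(Y)+\mu>k .$$

All members of $\mathcal R$ have reach at least $\lambda(Y)$, and all members of $\mathcal R\cup\mathcal Q'$ have reach at least $h_j$. So $\mathcal R\cup\mathcal Q'$ is a clique. This proves Claim 2.

*Verifying (†).* Given $\mathcal U\subseteq\mathcal K$, let j be the largest index with $L_j\in\mathcal U$, or $j=0$ if there is none. Then $|\mathcal U|\le c+r+j$. The minimum height in $\mathcal U$ is $h_j$ if $j\ge1$, and $\infty$ if $j=0$. Note that no tight k-club of $\pi^\emptyset$ contains v. There are four cases.

- If $j\ge1$ and color j is used, take $\pi^{\mathcal Q}$ for the clique $\mathcal Q$ of Claim 2.
- If $j\ge1$ and color j is unused, then $r=0$ and $h_j=0$. Take $\pi=\pi^\emptyset+e_v$. It is valid, and $\pi b\ge c+q$.
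- If $j=0$ and $r=0$, take $\pi^\emptyset$.
- If $j=0$ and $r>0$, Claim 2 gives a clique $\mathcal Q$ of size $r+q$. Take $\pi=\pi^{\mathcal Q}-e_v$. It is valid, $\pi b\ge c+r$, and none of its tight k-clubs contains v.

In each case the requirements of (†) are met. □

**Theorem 6.** *Let G be a forest with nonnegative edge lengths and let $k\ge0$. Then*

$$\mathrm{CLUB}_k(G)=\{x\ge0\mid x\text{ satisfies (7) for every }D\text{ satisfying (O1) and (O2)}\},$$

*and each of these inequalities (7) induces a facet. Moreover, for every positive integer M, each integer vector in $M\cdot\mathrm{CLUB}_k(G)$ is a sum of M characteristic vectors of k-clubs.*

*Proof.* Let P denote the right side. By Theorem 4(a), $\mathrm{CLUB}_k(G)\subseteq P$, and the listed inequalities induce facets. By Theorem 4(b), they include all unit facets. Corollary 1 then shows that every valid unit inequality holds on P. In particular $x_v\le1$ holds, so P is a rational polytope.

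Let $x\in P$ be such that $b=Mx$ is integral. Every valid unit inequality has $\pi b\le M$. By Theorem 5, b has a decomposition with at most M members. Adding copies of the empty set writes b as a sum of exactly M characteristic vectors, so $x\in\mathrm{CLUB}_k(G)$. This applies to every vertex of P for a suitable M, and both assertions follow. □

**Remark 4** (Separation). With rational data, the separation problem for this description is solvable in polynomial time. In a forest, a nonempty k-club lies within distance $k/2$ of the midpoint of its longest path. Conversely, any connected vertex set within distance $k/2$ of such a point is a k-club. Linear optimization thus reduces to $O(n^2)$ maximum-weight subtree problems, and the equivalence of separation and optimization applies (Grötschel et al., 1993).

## 4 Conclusion

We have extended the facet characterization of the separator inequalities to all inequalities with integer coefficients and right-hand side one. In every edge-weighted graph, short trees determine their validity and the dimensions of their faces. On forests, the resulting facets have the explicit form (7) and, with nonnegativity, give a perfect formulation for every k.

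Unit inequalities do not suffice for all graphs. For example, $x(V)\le2$ induces a facet for the 5-cycle with hop-based $k=1$. It would be interesting to know, for each $k\ge2$, for which graphs they do suffice. We have also not tested the new inequalities computationally, so their usefulness in branch-and-cut remains open.
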